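\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LTL}[1]{\mathrm{LTL}[#1]}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Deg}{\mathrm{Deg}}
\newcommand{\Gran}{\mathrm{Gran}}
\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\exend}{\hfill$\lozenge$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\textsc{Which Distances Does a \\ Linear Temporal Property Need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

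\begin{abstract}
For a finite nonempty set $D$ of positive integers, let $\LTL{D}$ be the fragment of linear temporal logic with \emph{until} and the operators ``exactly $d$ steps from now'' for $d\in D$, nested without restriction.
This paper shows that it is decidable, given $D$ and an LTL formula, whether the formula is expressible in $\LTL{D}$.
More generally, it is decidable whether an $\LTL{D}$ formula separates two given $\omega$-regular languages.
The Peled--Wilke characterization of \emph{next}-free LTL by stuttering has a canonical analogue for $\LTL{D}$, which turns out to be true exactly when $\gcd D\le 2$.
Finally, a property that is not stutter-invariant is expressible with the single distance $d$ for only finitely many $d$.
These granularities are computable, and they can form any finite nonempty set closed under divisors.
\end{abstract}

\section{Introduction and motivation}

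In linear temporal logic (LTL), the formula $\X^d\phi$ says that $\phi$ holds $d$ steps from now.
Furia and Spoletini \cite{FS} regard such \emph{distances} as the metric information of a formula.
With specifications that mix time granularities in mind, they ask when all of it can be dropped without affecting satisfiability.
This paper asks which distances a property needs if its \emph{meaning} is to be preserved.
Can a requirement written in days be restated using only weeks?
What is the coarsest unit in which it can be stated?

The distances that occur in a formula are a poor guide to the answer.

\begin{example}[The start-up sequence]\label{ex:start}
A device must spend exactly one step in each of the phases $a,b,c$ and then stay in phase $e$, so its only behavior is $abce^\omega$.
Let $\kappa$ be a \emph{next}-free formula defining $a^+b^+c^+e^\omega$.
Each of the formulas
\[
\kappa\wedge \X^3 e
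\qquad\text{and}\qquad
\kappa\wedge \X^2c\wedge\G(b\Rightarrow\X^2e)
\]
expresses the requirement.
So distance $3$ alone is enough, and so is distance $2$ alone.
Lemma~\ref{lem:single} shows that no single distance greater than $3$ is enough; in particular, $6$ is not. \exend
\end{example}

Let $\LTL{D}$ be LTL with \emph{until} and the operators $\X^d$ for $d$ in a finite nonempty set $D$.
With no distances at all, expressibility is settled by the theorem of Peled and Wilke \cite{PW}: an LTL property can be written without \emph{next} iff it is closed under stuttering.
We prove three results about the fragments $\LTL{D}$.

\begin{enumerate}
\item \emph{Expressibility in $\LTL{D}$ is decidable} (Theorem~\ref{th:decide}).
The set $D$ is part of the input, and no bound on nesting is given.
The procedure solves the more general separation problem, so it also decides expressibility over words of a given bounded variability, the models studied in \cite{FS}.

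\item \emph{The Peled--Wilke theorem extends to $\LTL{D}$ iff $\gcd D\le 2$} (Theorem~\ref{th:pw}).
Each $D$ has a notion of stuttering that captures exactly what $\LTL{D}$ formulas of a given depth cannot distinguish.
If $\gcd D\le2$, every LTL property closed under it is expressible.
For instance, $\X^2$ and \emph{until} express every LTL property that is independent of finite prefixes.
If $\gcd D\ge3$, some closed LTL property is not expressible.

\item \emph{The granularities of a property are computable, and the sets they form can be described exactly} (Theorem~\ref{th:gran}).
Call $d$ a granularity of $\phi$ if $\phi$ is expressible in $\LTL{\{d\}}$.
Unless $\phi$ is stutter-invariant, its granularities are at most exponential in its size.
Every finite nonempty set closed under divisors is the set of granularities of some formula.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:defs} fixes notation and states the known results that the proofs use.
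Section~\ref{sec:skel} introduces skeletons, which record what a set of distances can observe of a word.
Sections~\ref{sec:decide}, \ref{sec:pw} and~\ref{sec:gran} prove the three theorems.
Section~\ref{sec:concl} lists open questions.

\subsection{Related work}

Lamport \cite{Lam} observed that \emph{next}-free formulas are closed under stuttering.
Peled and Wilke \cite{PW} proved the converse, and Peled, Wilke, and Wolper \cite{PWW} showed how to test closure.
The closest earlier result is due to Ku\v{c}era and Strej\v{c}ek \cite{KS}.
They characterize, effectively and by a generalized stuttering principle, the properties expressible with at most $n$ nested occurrences of $\X$.
In our terms, they fix $D=\{1\}$ and bound the depth.
We restrict the distances and leave the depth free.
A bound on the depth then has to be proved, and stuttering no longer characterizes expressibility in general.
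We know of no earlier characterization or decision procedure for these fragments.

Over dense time, the effect of the available constants on metric temporal logic has been studied at the level of whole logics.
Integer constants do not give first-order expressive completeness \cite{HR}, rational constants do \cite{HOW}, and Hunter \cite{Hun} determines the groups of constants that do.
Those results do not decide which individual properties are expressible when completeness fails.

Several tools come from elsewhere.
Replacing a distance by a number of non-stuttering steps, and padding a word to restore distances, are the ideas behind \cite{FS}, which traces the padding to stretching arguments for dense time.
Skeletons and Lemma~\ref{lem:stretch} build on these ideas, but use no theorem of \cite{FS}.
Our procedure calls first-order separation, which for finite words goes back to Henckell \cite{Hen} and for infinite words is due to Place and Zeitoun \cite{PZ16}.
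Lemma~\ref{lem:delay} adapts the insertion of loops used in delay theorems \cite{Str,PZ17}.

\section{Definitions}\label{sec:defs}

\subsection{Formulas and distances}

A \emph{word} over a finite alphabet $\Sigma$ is a map $w:\N\to\Sigma$, unless it is said to be finite.
We write $w_t$ for the suffix starting at $t$, $w[i,j)$ for the factor $w(i)\cdots w(j-1)$, and $[a..b]$ for an interval of integers.

LTL formulas are built from the letters of $\Sigma$ with Boolean connectives, $\X$, and $\U$.
The usual propositional setting is the case $\Sigma=2^{\mathcal P}$.
The \emph{until} is non-strict: $w,t\models\phi\U\psi$ iff $\psi$ holds at some $t'\ge t$ and $\phi$ holds throughout $[t..t'-1]$.
The operators $\F$ and $\G$ are derived as usual, and $\mods\phi$ is the set of words that satisfy $\phi$ at position $0$.
The \emph{height} of $\phi$ is its nesting depth of $\X$.
Formulas of height $0$ are \emph{qualitative}.

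Throughout, $D$ is a finite nonempty set of positive integers and $\Delta=\max D$.
The formulas of $\LTL{D}$ are built from letters with Boolean connectives, $\U$, and $\X^d$ for $d\in D$.
The \emph{depth} of such a formula is its nesting depth of the operators $\X^d$, each counted once.
A formula \emph{separates} $K_1$ from $K_2$ if it holds on all words of $K_1$ and on no word of $K_2$.
FO is first-order logic over the positions of a finite or infinite word, with order and letter predicates.

\begin{proposition}\label{prop:classic}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(See \cite{DG}.)} LTL and FO define the same sets of infinite words.
The finite words accepted by a counter-free deterministic automaton form an FO-definable set.
For fixed $u,v,z$, the truth value of an LTL formula on $uv^nz$ is eventually constant in $n$.
\item[(b)] \textup{\cite{PZ16}} It is decidable whether two given $\omega$-regular languages are separated by an FO sentence, equivalently by an LTL formula.
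\end{enumerate}
\end{proposition}

\subsection{Stuttering}

The \emph{changes} of $w$ are the positions in $C(w)=\{t\ge1\mid w(t-1)\ne w(t)\}$.
They cut $w$ into \emph{runs} of equal letters.
\emph{Collapsing} $w$ replaces each run by a single letter; the result is finite if $w$ is eventually constant.
Two words are \emph{stutter-equivalent} if they collapse to the same word.
A union of classes of this equivalence is \emph{stutter-invariant}.

\begin{proposition}\label{prop:stutter}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite{Lam,PW}} A set of words is definable by a qualitative formula iff it is LTL-definable and stutter-invariant.
\item[(b)] \textup{\cite{KS}} Changing the lengths of any number of finite runs preserves the truth value of every formula of height at most $n$, provided that each affected run is longer than $n$ both before and after.
\end{enumerate}
\end{proposition}

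\subsection{Stuttering relative to a set of distances}

Let $S_r$ be the set of sums of at most $r$ elements of $D$, with repetitions allowed; thus $S_0=\{0\}$.
The \emph{view} of $w$ at level $r$ is the word
\[
V_r(w)(t)=\bigl(w(t+s)\bigr)_{s\in S_r}.
\]
Its runs are the \emph{$r$-blocks} of $w$.
They start at the \emph{$r$-marks}, which form the set
\[
B_r(w)=\{0\}\cup\{t\ge1\mid t+s\in C(w)\text{ for some }s\in S_r\}.
\]
The \emph{trace} $\tr_r(w)$ is the collapsed view.
We identify its positions with the $r$-marks when convenient.
The trace of $w_t$ is the suffix of $\tr_r(w)$ that starts at the block containing $t$.

Write $w\approx_r w'$ if $\tr_r(w)=\tr_r(w')$.
Each $\approx_{r+1}$ refines $\approx_r$.
A set of words is \emph{closed under $D$-stuttering} if it is a union of $\approx_r$-classes for some $r$.

\begin{lemma}\label{lem:trace}
A set $K$ is definable by an $\LTL{D}$ formula of depth at most $r$ iff $K=\{w\mid \tr_r(w)\models\theta\}$ for some FO sentence $\theta$.
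\end{lemma}
\begin{proof}
The operator $\X^d$ distributes over Boolean connectives and $\U$.
Hence formulas of depth at most $r$ amount to qualitative formulas over the atoms $\X^sa$ with $s\in S_r$, that is, to qualitative formulas about $V_r(w)$.
Such a formula can be evaluated on the collapsed view, and its semantics is first-order.

Conversely, the words whose collapse satisfies $\theta$ form a stutter-invariant set.
This set is FO-definable, by relativizing $\theta$ to the first positions of runs.
By Proposition~\ref{prop:stutter}(a) it has a qualitative definition, which we apply to $V_r(w)$.
\end{proof}

FO distinguishes any two different traces.
So $w\approx_r w'$ holds exactly when $w$ and $w'$ satisfy the same $\LTL{D}$ formulas of depth at most $r$.
In particular, these formulas have a constant truth value on each $r$-block, and closure under $D$-stuttering is necessary for expressibility.

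Our inexpressibility proofs use the following observation.

\begin{lemma}\label{lem:stretch}
Let $f:\N\to\N$ be non-decreasing and onto, with $f(t+d)=f(t)+\tau$ for all $t$.
For $\psi\in\LTL{\{d\}}$, let $\psi^{\tau}$ be $\psi$ with each $\X^d$ replaced by $\X^\tau$.
Then, for every word $x$, we have $x\circ f\models\psi$ iff $x\models\psi^\tau$.
\end{lemma}
\begin{proof}
By induction on $\psi$, we have $x\circ f,t\models\psi$ iff $x,f(t)\models\psi^\tau$.
The case of $\U$ uses that $f$ is non-decreasing and onto, and the case of $\X^d$ uses the equation.
\end{proof}

For example, given positive integers $m_0,\dots,m_{\tau-1}$ with sum $d$, repeating each letter $x(i)$ exactly $m_{i\bmod\tau}$ times produces a word of the form $x\circ f$.

\section{Skeletons of words}\label{sec:skel}

The trace shows which letters occur $d$ steps ahead.
A skeleton shows instead how many blocks ahead they are.
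This section translates in both directions between formulas about words and formulas about skeletons.

\subsection{Evaluating formulas on skeletons}

A \emph{marking} of $w$ is a set $B=\{b_0<b_1<\cdots\}$ that contains $0$ and all changes of $w$.
Block $i$ extends from $b_i$ up to, but excluding, $b_{i+1}$.
If $B$ is finite, the last block is infinite.
Let $\beta(t)$ be the index of the block containing $t$, and put
\[
J_d(i)=\{\beta(t+d)-i\mid \beta(t)=i\}\subseteq[0..d].
\]
The \emph{skeleton} $\sk(w,B)$ is the word whose $i$-th letter is $\bigl(w(b_i),(J_d(i))_{d\in D}\bigr)$.
If $B$ is finite, the last letter, in which every $J_d$ is $\{0\}$, is repeated forever.
Skeletons are thus infinite words over a finite alphabet $\Gamma$ that depends only on $\Sigma$ and $D$.
Let $\Sk(K)$ be the set of skeletons of words in $K$, under all markings.

\begin{example}
Let $D=\{3\}$.
The words $aabcce^\omega$ and $abbce^\omega$, marked at $0$ and at their changes, have the same skeleton
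\[
(a,\{2\})\ (b,\{2\})\ (c,\{1\})\ (e,\{0\})^\omega .
\]
In both words this marking equals $B_r$ for every $r$.
By Lemma~\ref{lem:eval} below, no formula of $\LTL{\{3\}}$ distinguishes them.
The skeleton of the start-up sequence $abce^\omega$ begins with $(a,\{3\})$ instead. \exend
\end{example}

\begin{lemma}\label{lem:regular}
If $K$ is $\omega$-regular, then so is $\Sk(K)$, effectively.
\end{lemma}
\begin{proof}
Annotate $w\in K$ with a marking and with an output at each position.
A mark outputs its skeleton letter, and so does every position of an infinite block.
Other positions output nothing.
The correctly annotated words form an $\omega$-regular set, since correctness of the annotation is first-order.
Each of them produces infinitely many outputs.
Relabel the transitions of a B\"uchi automaton for this set by their outputs, and eliminate the empty transitions.
\end{proof}

\begin{lemma}\label{lem:eval}
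For every $\psi\in\LTL{D}$ of depth at most $r$ there is an LTL formula $\psi^\flat$ over $\Gamma$ such that $w\models\psi$ iff $\sk(w,B)\models\psi^\flat$, whenever $B\supseteq B_r(w)$.
\end{lemma}
\begin{proof}
Letters refer to the first component, Boolean connectives and $\U$ are unchanged, and
\[
(\X^d\chi)^\flat=\bigvee_{n\in[0..d]}\bigl(\text{``}n\in J_d\text{''}\wedge\X^n\chi^\flat\bigr).
\]
By induction on subformulas $\chi$, we have $w,t\models\chi$ iff $\sk(w,B),\beta(t)\models\chi^\flat$.
Only one direction of the case $\X^d\chi$ needs an argument.
If $(\X^d\chi)^\flat$ holds at $\beta(t)$, then $\X^d\chi$ holds at some $t'$ in the block of $t$.
That block lies inside an $r$-block, so $\X^d\chi$ holds at $t$ too.
\end{proof}

The hypothesis $B\supseteq B_r(w)$ can be read off the skeleton.
For positions of a finite or infinite word over $\Gamma$, define:
\begin{itemize}
\item $i\rightsquigarrow j$ if both $j-1-i$ and $j-i$ belong to $J_d(i)$ for some $d\in D$;
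\item $j\to j'$ if $\max J_d(j-1)=\min J_d(j)=j'-j>0$ for some $d\in D$.
\end{itemize}
In a skeleton, the first condition says that $b_j-d$ is an unmarked position of block $i$.
The second says that $b_j+d=b_{j'}$.
Neither involves the extra copies of a last letter.
A \emph{leak of length $k\ge0$} is a sequence
\[
i\rightsquigarrow j_0\to j_1\to\cdots\to j_k
\]
such that the $\Sigma$-letters at $j_k-1$ and $j_k$ differ.
Each arrow advances by at least $1$ and at most $\Delta$.
So a leak is witnessed by the factor from $i$ to $j_k$, whose length is between $k+2$ and $(k+1)\Delta+1$.

Let $I\subseteq\Gamma^*$ be the set of finite words that contain a leak.
It is regular, because the arrows are local, and $\Gamma^*I\,\Gamma^*=I$.
Let $T_m$ be the set of infinite words that have no factor in $I$ of length at most $m$.

\begin{lemma}\label{lem:leak}
A marking $B$ contains $B_r(w)$ iff $\sk(w,B)$ has no leak of length less than $r$.
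Consequently,
\[
\sk(w,B)\in T_{r\Delta+1}\ \Longrightarrow\ B\supseteq B_r(w)\ \Longrightarrow\ \sk(w,B)\in T_r .
\]
\end{lemma}
\begin{proof}
A leak of length $k<r$ gives an unmarked position from which $k+1$ distances lead to a change.
This position is in $B_r(w)\setminus B$.

Conversely, let $t_0\in B_r(w)\setminus B$.
There are $t_0<t_1<\dots<t_k$, with $k\le r$ and consecutive differences in $D$, such that $t_k\in C(w)\subseteq B$.
Let $t_l$ be the last unmarked one.
The blocks of $t_l,\dots,t_k$ form a leak of length $k-l-1<r$.

The two implications follow from the bounds on the witnessing factor.
\end{proof}

\subsection{Recovering skeletons from traces}

A formula cannot always tell how many blocks a distance spans: on a periodic trace, two different offsets may predict the same letters.
We first isolate the words on which this can happen.

Let $N_r(w)$ be the number of $\approx_r$-classes among the suffixes of $w$.
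This is also the number of distinct nonempty suffixes of $\tr_r(w)$.
Call $w$ \emph{degenerate} if $N_\Delta(w)\le\Delta$, and let $\Deg$ be the set of degenerate words.

\begin{lemma}\label{lem:deg}
For every $r\ge\Delta$, the set $\Deg$ is a finite union of $\approx_r$-classes, and $\LTL{D}$ formulas defining these classes can be computed.
Two degenerate words that are $\approx_{2\Delta}$-equivalent satisfy the same $\LTL{D}$ formulas.
\end{lemma}
\begin{proof}
The argument is partition refinement, as in the minimization of automata.
Let $W$ be a set of words, closed under suffixes, on which $\approx_r$ and $\approx_{r+1}$ coincide.
We claim that $\approx_R$ coincides with them on $W$ for every $R\ge r$.

Let $u\approx_r u'$ in $W$.
Then $u\approx_{r+1}u'$.
For $d\in D$, the word $V_r(u_d)$ is a letter-by-letter projection of $V_{r+1}(u)$, so $u_d\approx_r u'_d$.
Iterating gives $u(s)=u'(s)$ for all $s\in S_R$.
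Hence, for $u\in W$, the letter $V_R(u)(t)$ is a function of the $\approx_r$-class of $u_t$.
Up to stuttering, the sequence of classes of $u_0,u_1,\dots$ is determined by the successive suffixes of $\tr_r(u)$.
So $\tr_r(u)$ determines $\tr_R(u)$, which proves the claim.

Apply the claim to the suffixes of a degenerate word $w$.
Two consecutive terms of $1\le N_0(w)\le\dots\le N_\Delta(w)\le\Delta$ among the $N_r(w)$ are equal, so $N_R(w)\le\Delta$ for all $R$.
Next apply it to the suffixes of two degenerate words.
They fall into at most $2\Delta$ classes at every level, so the refinement stops before level $2\Delta$.
This proves the second statement.

For $r\ge\Delta$, we have shown that $w$ is degenerate iff $\tr_r(w)$ has at most $\Delta$ distinct nonempty suffixes.
Such a trace is either finite of length at most $\Delta$, or of the form $uv^\omega$ with $|uv|\le\Delta$.
There are finitely many of these words, and each is defined by an FO sentence.
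Lemma~\ref{lem:trace}, whose translations are effective, gives the first statement.
\end{proof}

On all other words, one more level of the trace reveals the skeleton.

\begin{lemma}\label{lem:recover}
Let $r\ge\Delta$, and let $\beta$ refer to the marking $B_r(w)$.
\begin{enumerate}
\item[(a)] For $d\in D$ and $n\in[0..d]$ there is an FO formula that, in $\tr_{r+1}(w)$ for every $w\notin\Deg$, defines the set of marks $t$ with $\beta(t+d)-\beta(t)=n$.
\item[(b)] For every LTL formula $\theta$ over $\Gamma$ there is an $\LTL{D}$ formula that holds on a word $w\notin\Deg$ iff $\sk(w,B_r(w))\models\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $x=\tr_r(w)$, indexed from $0$, and $n_0=\beta(d)$.
The label of an $(r+1)$-mark $t$ includes a \emph{present} component $V_r(w)(t)=x(\beta(t))$ and a \emph{future} component $V_r(w)(t+d)=x(\beta(t+d))$.
Both $\beta(t)$ and $\beta(t+d)$ are constant on $(r+1)$-blocks.
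From one $(r+1)$-mark to the next, each of them increases by $1$ if its component changes, and stays the same otherwise.
Therefore
\[
\delta(t)=\beta(t+d)-\beta(t)-n_0
\]
is a running sum, starting at $0$, of increments in $\{-1,0,1\}$ that are read from adjacent labels.
It stays in $[-d..d]$.
The automaton that maintains such a sum, with a sink state for overflow, is counter-free: if a power of a finite word loops at a state other than the sink, then the word has sum $0$ and loops there itself.
So the value of $\delta(t)$ is FO-definable.

It remains to find $n_0$.
Call $c\in[0..d]$ a \emph{candidate} if the suffix of $x$ at index $c$ equals $\tr_r(w_d)$.
As $t$ ranges over the $(r+1)$-marks, $\beta(t)+\delta(t)$ ranges over the indices of $\tr_r(w_d)$.
Thus $c$ is a candidate iff the following hold at every such mark $t$:
\begin{itemize}
\item index $\beta(t)+\delta(t)+c$ exists in $x$ and carries the future component of $t$;
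\item this index is the last one of $x$ iff the future component never changes after $t$.
\end{itemize}
These conditions are first-order.
Indeed, the $r$-marks are definable from the present components, and the index in question is at most $2d$ of them away from the $r$-block of $t$.

The number $n_0$ is a candidate.
If there were a second one, two suffixes of $x$ at different indices in $[0..\Delta]$ would be equal.
Then $N_\Delta(w)\le N_r(w)\le\Delta$, contradicting $w\notin\Deg$.
So $n_0$ is the only candidate, and $n_0+\delta(t)$ is FO-definable.

(b) The set $J_d(i)$ consists of the values from (a) at the $(r+1)$-marks in block $i$.
So the skeleton letter of each $r$-mark is FO-definable in $\tr_{r+1}(w)$.
Evaluate $\theta$ along the $r$-marks, treating the last one, if any, as its own successor.
This gives an FO sentence, to which Lemma~\ref{lem:trace} applies.
\end{proof}

\section{Deciding expressibility}\label{sec:decide}

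\begin{theorem}\label{th:decide}
Given a finite nonempty set $D$ of distances and $\omega$-regular languages $K_1,K_2$, it is decidable whether some $\LTL{D}$ formula separates $K_1$ from $K_2$.
If one exists, it can be computed.
\end{theorem}

Taking $K_1=\mods\phi$ and $K_2=\mods{\neg\phi}$ decides whether $\phi$ is expressible in $\LTL{D}$.
Intersecting both with an $\omega$-regular set decides expressibility over that set.
The words with at most $v$ non-stuttering steps in every window of length $k$, for given $v$ and $k$, form such a set.

\paragraph{Informal presentation.}
Apart from the degenerate words, Section~\ref{sec:skel} turns separation by $\LTL{D}$ into separation of skeletons by LTL.
The skeleton alphabet does not depend on the depth of the formula.
A greater depth has only one effect: the separator may ignore skeletons with longer leaks.
Beyond a computable point this gives no advantage.
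If a skeleton has no short leaks, inserting loops makes its leaks as long as desired, and the insertion is local enough for LTL to simulate.

\paragraph{Formal presentation.}
The next lemma uses only that $I$ is regular and that $\Gamma^*I\,\Gamma^*=I$.

\begin{lemma}\label{lem:delay}
Given $\omega$-regular sets $A_1,A_2\subseteq\Gamma^\omega$, one can compute $m_0$ with the following property.
If LTL separates $A_1\cap T_m$ from $A_2\cap T_m$ for some $m\ge1$, then it does so for $m=m_0$.
\end{lemma}
\begin{proof}
Take deterministic Muller automata for $A_1$ and $A_2$.
Compute a morphism $h$ from $\Gamma^*$ to a finite monoid $M$ such that $h(u)$ determines whether $u\in I$ and, for every state of either automaton, the state reached on $u$ and the set of states visited on the way.
Put $n=|M|$ and $m_0=2n$.

For each $u\in\Gamma^n$, fix a nonempty finite word $e_u$ with $h(ue_u)=h(u)$, if there is one.
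In a word $\sigma\in\Gamma^\omega$, let $u_i=\sigma[i-n,i)$ for $i\ge n$.
Call such a position $i$ \emph{pumpable} if $e_{u_i}$ exists.

For every $j\ge n$, some position in $[j..j+n-1]$ is pumpable.
Indeed, two of the $n+1$ prefixes of $\sigma[j,j+n)$ have the same image, say $\sigma[j,i)$ and $\sigma[j,i')$ with $i<i'$.
Since $\sigma[j,i)$ is a suffix of $u_i$, we get $h(u_i\,\sigma[i,i'))=h(u_i)$.

Let $\pi(\sigma)$ result from inserting $E_i=(e_{u_i})^m$ immediately before every pumpable position $i$ of $\sigma$.
We prove three properties of $\pi$.

\emph{The map $\pi$ preserves membership in $A_1$ and in $A_2$.}
Let $q_i$ be the state of either automaton just before it reads $\sigma(i)$.
Since $h(u_iE_i)=h(u_i)$, reading $E_i$ from $q_i$ returns to $q_i$ and visits only states among $q_{i-n},\dots,q_i$.
So the computation on $\pi(\sigma)$ is the original one with loops inserted, and the same states occur infinitely often.

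\emph{The map $\pi$ sends $T_{m_0}$ into $T_m$.}
Let $\sigma\in T_{m_0}$, and let $z$ be a factor of $\pi(\sigma)$ of length at most $m$.
Every insertion has length at least $m$.
So $z$ is a factor of either
\[
\sigma[0,i')\,E_{i'}
\qquad\text{or}\qquad
u_i\,E_i\,\sigma[i,i')\,E_{i'},
\]
where $i'$ is the first pumpable position in the first case, and $i<i'$ are consecutive pumpable positions in the second.
These words have the same images as $\sigma[0,i')$ and $\sigma[i-n,i')$, respectively; in the second case, delete $E_i$ first and then $E_{i'}$.
Both of these factors of $\sigma$ have length at most $2n$, so they are not in $I$.
Hence the displayed word is not in $I$, and neither is its factor $z$.

\emph{Inverse images under $\pi$ preserve FO-definability.}
The map $\pi$ replaces each letter by a nonempty word of bounded length, determined by that letter and its at most $n$ predecessors.
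A quantifier over positions of $\pi(\sigma)$ thus becomes a quantifier over positions of $\sigma$ and a finite choice of offset.

If $\theta$ separates $A_1\cap T_m$ from $A_2\cap T_m$, these properties show that a formula defining $\pi^{-1}(\mods\theta)$ separates $A_1\cap T_{m_0}$ from $A_2\cap T_{m_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decide}]
Let $A_j=\Sk(K_j\setminus\Deg)$ for $j=1,2$.
These sets are effectively $\omega$-regular by Lemmas~\ref{lem:regular} and~\ref{lem:deg}.
Compute $m_0$ from Lemma~\ref{lem:delay}.
We show that $\LTL{D}$ separates $K_1$ from $K_2$ iff
\begin{enumerate}
\item[(i)] no $\approx_{2\Delta}$-class of degenerate words meets both $K_1$ and $K_2$, and
\item[(ii)] LTL separates $A_1\cap T_{m_0}$ from $A_2\cap T_{m_0}$.
\end{enumerate}

Suppose that $\psi\in\LTL{D}$, of depth $r$, is a separator.
Condition (i) follows from Lemma~\ref{lem:deg}.
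By Lemmas~\ref{lem:eval} and~\ref{lem:leak}, $\psi^\flat$ separates $A_1\cap T_{r\Delta+1}$ from $A_2\cap T_{r\Delta+1}$.
Lemma~\ref{lem:delay} gives (ii).

Conversely, assume (i), and let $\theta$ be a separator as in (ii).
Put $r=\max(m_0,\Delta)$.
For $w\in K_j\setminus\Deg$, Lemma~\ref{lem:leak} gives $\sk(w,B_r(w))\in A_j\cap T_{m_0}$.
So Lemma~\ref{lem:recover}(b) turns $\theta$ into an $\LTL{D}$ formula $\psi$ that separates $K_1\setminus\Deg$ from $K_2\setminus\Deg$.
The union of $\mods\psi\setminus\Deg$ with the degenerate $\approx_{2\Delta}$-classes that meet $K_1$ is definable in $\LTL{D}$.
It contains $K_1$ and, by (i), avoids $K_2$.

Condition (i) amounts to finitely many emptiness tests, and (ii) is decidable by Proposition~\ref{prop:classic}(b).
When both hold, a separator can be found by enumerating formulas.
\end{proof}

\section{When closure under stuttering suffices}\label{sec:pw}

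Theorem~\ref{th:decide} uses separation even to decide expressibility, whereas the characterizations in \cite{PW,KS} need only a closure test.
The next theorem determines when closure is enough.

\begin{theorem}\label{th:pw}
Let $D$ be a finite nonempty set of distances.
\begin{enumerate}
\item[(a)] If $\gcd D\le2$, an LTL-definable set is definable in $\LTL{D}$ iff it is closed under $D$-stuttering.
\item[(b)] If $\gcd D\ge3$, there is an LTL-definable set, over an alphabet depending on $D$, that is closed under $D$-stuttering but not definable in $\LTL{D}$.
\end{enumerate}
\end{theorem}

\paragraph{Informal presentation.}
Suppose that $g$ steps consist of $\tau$ whole blocks.
For $g\le2$, knowing $\tau$ gives the lengths of these blocks, so a formula can essentially rebuild the word.
For $g=3$ and $\tau=2$, the lengths are $1,2$ or $2,1$, and $\X^3$ cannot tell which.
Along a long stretch of this kind, the hidden lengths alternate.
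Full LTL sees them, and obtains the parity of the number of blocks by comparing the two ends of the stretch.
This parity is stutter-invariant, but $\LTL{\{3\}}$ has no way to compute it.

\subsection{Greatest common divisor at most two}

\begin{lemma}\label{lem:two}
Let $g\in\{1,2\}$, and let $\chi$ be an LTL formula.
The set of non-constant words $w$ that satisfy $\chi$ at their first change is definable in $\LTL{\{g\}}$.
\end{lemma}
\begin{proof}
The case $g=1$ is immediate.
Let $D=\{2\}$, let $r\ge2$ be at least the height of $\chi$, and mark a non-constant word $w$ with $B_r(w)$.

First, the skeleton is FO-definable in $\tr_{r+1}(w)$ even if $w$ is degenerate.
The proof of Lemma~\ref{lem:recover} used non-degeneracy only to single out $n_0$ among the candidates.
Require in addition that $c+\delta(t)$ lie in $[0..2]$ for all $t$ and be positive for some $t$.
The true value $c=n_0$ passes these tests.
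Two consecutive numbers cannot both be candidates, because adjacent letters of a trace differ.
If both $0$ and $2$ pass the range test, then $\delta$ is identically $0$, and $c=0$ fails the positivity test.
So $n_0$ is again determined.

Second, the skeleton gives the lengths of short blocks.
A block $i\ge1$ has length $1$ iff $2\in J_2(i-1)$.
Any block $i$ has length at least $3$ iff $0\in J_2(i)$.

Third, the exact lengths of long blocks do not matter.
Let a finite block of length at least $3$ end just before the mark $b$.
Since $b-2$ and $b-1$ are unmarked, there is no change in $[b-2..b+2r-1]$.
Since $b$ is marked, $b+2r$ is a change, and so $b,b+2,\dots,b+2r$ are all marks.
The $2r$ positions after the long block therefore belong to the same run as the block, and lie in blocks of length at most $2$.
Now \emph{cap} the word, by shortening every finite block longer than $3$ to length $3$.
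Each affected run remains longer than $r$.
By Proposition~\ref{prop:stutter}(b), capping preserves the truth values of formulas of height at most $r$, both at $0$ and at the first change.

By the first two steps, the capped word from its first change on is FO-interpretable in $\tr_{r+1}(w)$.
Each finite block contributes at most three positions, and an infinite last block contributes one position that is its own successor.
So the truth of $\chi$ there is an FO property of $\tr_{r+1}(w)$, and Lemma~\ref{lem:trace} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pw}(a)]
Closure is necessary by Lemma~\ref{lem:trace}.
For the converse, let $L$ be LTL-definable and closed under $D$-stuttering, and let $g=\gcd D\le2$.

Choose $k\ge1$ such that every number $k+gj$ with $j\ge0$ is a sum of elements of $D$.
Adding $k$ to $D$ preserves the closure of $L$ and does not change what is expressible, so assume $k\in D$.
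For every $\psi\in\LTL{\{g\}}$, the formula $\X^k\psi$ is expressible in $\LTL{D}$, by pushing all distances down to the letters.
Fix $r\ge\Delta$ such that $L$ is a union of $\approx_r$-classes.

The degenerate words lie in finitely many $\approx_r$-classes, each definable in $\LTL{D}$.
So do the words with no change after position $k$, since their traces have length at most $k+1$.
Both sets of words are definable in $\LTL{D}$.
It therefore suffices to define $L$ on the remaining words.

For such a word $w$, let $p$ be its first change after $k$.
The \emph{type} of $w$ consists of
\begin{enumerate}
\item the collapse of $V_r(w)[0,p)$;
\item the factor $w[p,p+r\Delta)$;
\item the set of left quotients $u^{-1}L$, for $u\in\Sigma^*$, that contain $w_p$.
\end{enumerate}
There are finitely many types.
Indeed, an $r$-mark below $p$ is at most $k$ or at least $p-r\Delta$, which bounds the first component.
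Also, $L$ has finitely many left quotients, each of them LTL-definable.

Each type is definable in $\LTL{D}$.
For the second and third components, apply Lemma~\ref{lem:two} to $w_k$.
For the first, note that $t=p-k$ is the first $r$-mark at which the entry $w(t+k)$ of the view changes.
It is thus FO-definable in $\tr_{r+1}(w)$.
Lemma~\ref{lem:recover}(a), with $d=k$, tells how many $r$-marks after $t$ the mark $p$ lies.
Hence $p$ is FO-definable, and so is the part of $\tr_r(w)$ before it.

Finally, the type determines membership in $L$.
Let $w=uz$ and $w'=u'z'$ have the same type, where each word is split at its first change after $k$.
By the second component, the views of $u'z$ and $u'z'$ agree at the positions of $u'$.
By the first, it follows that $uz\approx_r u'z$, so $uz\in L$ iff $u'z\in L$.
By the third, $u'z\in L$ iff $u'z'\in L$.
On the remaining words, $L$ is therefore a finite union of types.
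\end{proof}

For the single distance $2$, the only obstacle to expressibility is at the start of the word.

\begin{corollary}\label{cor:two}
An LTL formula $\phi$ is expressible in $\LTL{\{2\}}$ iff there is an $r$ such that, for all letters $a,c_1,\dots,c_r$ and all words $z$, it has the same truth value on
\[
a\,c_1c_1\cdots c_rc_r\,z
\qquad\text{and}\qquad
aa\,c_1c_1\cdots c_rc_r\,z .
\]
In particular, every LTL property independent of finite prefixes is expressible in $\LTL{\{2\}}$.
\end{corollary}
\begin{proof}
The level-$r$ view of the second word is that of the first with its initial letter doubled.
So the condition is necessary.

Conversely, the condition persists when $r$ grows, so take $r\ge2$ at least the height of $\phi$.
By Theorem~\ref{th:pw}(a), it suffices to show that $\phi$ agrees on any two words $w\approx_{r+1}w'$.
We may assume that they are not constant.
By the proof of Lemma~\ref{lem:two}, their skeletons at level $r$ coincide.
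Hence their capped versions are equal, except that block $0$ may have length $1$ in one word and $2$ in the other.
If block $1$ has length $1$, this exception cannot occur, since the two lengths give $J_2(0)=\{2\}$ and $J_2(0)=\{1,2\}$.
Otherwise $b_1+1$ is unmarked, so $w_{b_1}$ starts with $r$ doubled letters.
The hypothesis then lets us adjust the length of block $0$ in $w$ before capping the other blocks.
\end{proof}

\subsection{Greatest common divisor at least three}

\begin{proof}[Proof of Theorem~\ref{th:pw}(b)]
Let $g=\gcd D\ge3$ and $\tau=g-1$.
Choose $s>0$ such that both $s$ and $s+g$ are sums of elements of $D$.
Put $k=\tau s/g$, and choose a prime $q>s+g$.
The letters are $e$ and $a_0,\dots,a_{q-1}$, with subscripts read modulo $q$.
Let $W$ consist of the words
\[
a_0^{\ell_0}a_1^{\ell_1}\cdots a_{N-1}^{\ell_{N-1}}\,e^\omega
\qquad(\ell_i\ge1,\quad q\mid N,\quad N\ge3q)
\]
that satisfy
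\[
\bigwedge_{i<q}\G\Bigl(a_i\Rightarrow \X^{s}(a_{i+k}\vee e)\wedge\X^{s+g}(a_{i+k+\tau}\vee e)\Bigr).
\]
The condition on the shape of the word is first-order and stutter-invariant, so $W$ is definable in $\LTL{D}$.
Let $L$ consist of the words of $W$ for which $\tau$ divides $N$.

\emph{$L$ is closed under $D$-stuttering.}
The set $W$ is closed, and $N$ is determined by $\tr_0(w)$.

\emph{$L$ is LTL-definable.}
Take $w\in W$, and let $b_i$ be the first position of run $i$.
Let $t$ lie in a run $i\le N-q$.
Then $t+s$ lies in a run $i+j$ with $0\le j\le s<q$, which is not the run of $e$.
The formula gives $j\equiv k\pmod q$, so $j=k$.
Likewise, $t+s+g$ lies in run $i+k+\tau$.
Applying this to $t=b_i-1$ and to $t=b_i$ yields
\[
b_{i+k}=b_i+s,\qquad b_{i+k+\tau}=b_i+s+g\qquad(1\le i\le N-q).
\]
In particular, $b_{j+\tau}-b_j=\tau+1$ for $j\in[q..N-q]$.
So, among the runs $j,\dots,j+\tau-1$, exactly one has length $2$ and the others have length $1$.
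It follows that the runs of length $2$ with index in $[q..N-q]$ are exactly those of one residue class modulo $\tau$.

Let $q+\alpha$ and $N-q-\gamma$ be the first and last of these indices.
Then $\alpha,\gamma\in[0..\tau-1]$ and
\[
N\equiv 2q+\alpha+\gamma\pmod\tau .
\]
FO can determine $\alpha$ from a bounded number of initial runs, and $\gamma$ from a bounded number of runs before the first $e$.
Hence $L$ is FO-definable.

\emph{$L$ is not definable in $\LTL{D}$.}
A definition could be written as a formula $\psi\in\LTL{\{g\}}$.
For $n\ge3$, let $x^{(n)}=(a_0\cdots a_{q-1})^ne^\omega$, and obtain $w^{(n)}$ by doubling the letters of $x^{(n)}$ at positions divisible by $\tau$.
Lemma~\ref{lem:stretch}, with $d=g$, shows that $w^{(n)}\in W$.
It also shows that
\[
x^{(n)}\models\psi^\tau\iff w^{(n)}\in L\iff\tau\mid qn\iff\tau\mid n .
\]
Since $\tau\ge2$, this contradicts Proposition~\ref{prop:classic}(a).
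\end{proof}

\section{The granularities of a property}\label{sec:gran}

Let $\Gran(\phi)$ be the set of $d\ge1$ such that $\phi$ is expressible in $\LTL{\{d\}}$.
It contains $1$ and is closed under divisors.
If $\phi$ is stutter-invariant, it contains every positive integer.
In the size $|\phi|$, an operator $\X^d$ counts as $d$ occurrences of $\X$.

\begin{theorem}\label{th:gran}
\leavevmode
\begin{enumerate}
\item[(a)] If an LTL formula $\phi$ is not stutter-invariant, then every element of $\Gran(\phi)$ is at most $2^{O(|\phi|)}$, and $\Gran(\phi)$ can be computed.
\item[(b)] Every finite nonempty set of positive integers that is closed under divisors equals $\Gran(\phi)$ for some $\phi$ over a suitable alphabet.
\item[(c)] For every $n\ge1$ there is a formula of height $1$ and size $O(n^2)$, over $n$ propositions, whose set of granularities is $[1..2^n-1]$.
\end{enumerate}
\end{theorem}

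\begin{proof}[Proof of part (a)]
Let $n$ be the height of $\phi$ plus one.
Write $x^{[n]}$ for the word $x$ with every letter repeated $n$ times, and let $K=\{x\mid x^{[n]}\models\phi\}$.
By Proposition~\ref{prop:stutter}(b), $K$ is stutter-invariant, so $K\ne\mods\phi$.

The sets $\mods\phi$ and $\mods{\neg\phi}$ have B\"uchi automata with $2^{O(|\phi|)}$ states \cite{VW}.
So do $K$ and its complement: take $n$ transitions at a time, and record whether an accepting state was passed.
Hence we can compute a word $x=uv^\omega$ on which $K$ and $\mods\phi$ disagree, with $\ell=|uv|\le2^{O(|\phi|)}$.

Suppose that $\phi$ is equivalent to $\psi\in\LTL{\{d\}}$ with $d\ge n\ell$.
Choose $\tau\in[|u|+1..\ell]$ with $\tau\equiv d\pmod{|v|}$.
Then $x_{t+d}=x_{t+\tau}$ for all $t$, so $\psi$ and $\psi^\tau$ agree on $x$.
Since $d\ge n\tau$, there are $m_0,\dots,m_{\tau-1}\ge n$ with sum $d$.
Let $w$ repeat each letter $x(i)$ exactly $m_{i\bmod\tau}$ times.
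By Lemma~\ref{lem:stretch} and Proposition~\ref{prop:stutter}(b),
\[
x\models\phi\iff x\models\psi^\tau\iff w\models\phi\iff x^{[n]}\models\phi\iff x\in K .
\]
This contradicts the choice of $x$.
So every granularity is less than $n\ell$, and Theorem~\ref{th:decide} tests each remaining value.
\end{proof}

The other two parts generalize the start-up sequence.
For a nonempty set $C=\{c_1<\dots<c_N\}$ of positive integers and distinct letters $a_0,\dots,a_N$, let $w^C$ be the word in $a_0^+\cdots a_{N-1}^+a_N^\omega$ whose set of changes is $C$.

\begin{lemma}\label{lem:single}
The set $\{w^C\}$ is definable in $\LTL{\{d\}}$ iff $C$ meets every residue class modulo $d$.
\end{lemma}
\begin{proof}
Suppose that $C$ meets every class.
Write $c_i=t_i+k_id$ with $t_i\in[1..d]$, and let $\xi_i=\X^{k_id}(a_i\vee\dots\vee a_N)$.
Take a qualitative formula defining $a_0^+\cdots a_{N-1}^+a_N^\omega$, and conjoin it with
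\[
\bigwedge_i\bigl(\neg\xi_i\wedge\X^d\xi_i\bigr)\ \wedge\bigwedge_{t_i<t_j}\F(\xi_i\wedge\neg\xi_j).
\]
The word $w^C$ satisfies the result.
In any model, write the $i$-th change as $t'_i+k_id$ for an integer $t'_i$.
Then $\xi_i$ holds exactly at the positions $t\ge t'_i$.
The first conjunction gives $t'_i\in[1..d]$, and the second gives $t'_i<t'_j$ whenever $t_i<t_j$.
Since the $t_i$ take all $d$ values, this forces $t'_i=t_i$ for every $i$.

Suppose instead that $C$ misses the class of $c$, so that $d\ge2$.
For any integer $b$, let $f_b(t)$ count the numbers in $[1..t]$ that are not congruent to $b$ modulo $d$.
Each $f_b$ meets the hypotheses of Lemma~\ref{lem:stretch} with $\tau=d-1$.
As no change is congruent to $c$, we have $w^C=x\circ f_c$ for some word $x$.
The word $x\circ f_{c_1}$ satisfies the same $\LTL{\{d\}}$ formulas as $w^C$.
It differs from $w^C$, because it has no change at $c_1$.
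\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
Let $H$ be finite, nonempty, and closed under divisors, and let $M=\sum_{d\in H}d$.
For each $d\in H$ and $c\in[1..d]$, put $h=\gcd(c,d)$.
By Dirichlet's theorem there is a prime $q>M$ with $q\equiv c/h\pmod{d/h}$, so that $hq\equiv c\pmod d$.
Let $C$ contain one such number $hq$ for each pair $(d,c)$.
Then $|C|\le M$, and $C$ meets every class modulo every $d\in H$.

Conversely, suppose that $C$ meets every class modulo $d'$.
Then $d'\le M$, and $d'$ divides some element $hq$ of $C$.
Since $q$ is a prime larger than $d'$, the number $d'$ divides $h$, and so $d'\in H$.
By Lemma~\ref{lem:single}, an LTL formula defining $\{w^C\}$ has exactly the granularities in $H$.
This proves (b).

For (c), take $C=[1..2^n-1]$, and let $a_i$ be the binary representation of $i$ over $n$ propositions.
Then $w^C$ is the behavior of a binary counter that starts at zero, increments at every step, and stays at its maximum.
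The usual formula for this counter has height $1$ and size $O(n^2)$.
The set $C$ meets every class modulo $d$ iff $d\le2^n-1$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

Whether an LTL property can be written with a given finite set of distances is decidable.
Closure under stuttering gives the answer when the distances have greatest common divisor $1$ or $2$.
From $3$ on it does not, because durations that the fragment cannot observe can carry a modular count.
A property that is sensitive to stuttering has a largest granularity, which is computable but need not be a multiple of its other granularities.

The following questions remain open.
\begin{itemize}
\item What is the complexity of expressibility in $\LTL{D}$?
Our procedure determinizes automata and builds transition monoids, and we have not tried to optimize it.
Is the problem in PSPACE for every fixed $D$?
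\item How much longer must a formula become when it is rewritten at a coarser granularity?
\item Do the results persist with past operators, or with the Pnueli operators of \cite{FS} restricted to windows whose lengths are in $D$?
\end{itemize}

\end{document}
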